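# Small convex tolerance regions and the critical dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest convex set containing a prescribed fraction of a sample is, under mild conditions, an asymptotically correct tolerance region in the plane. We study how far this extends. For an arbitrary density on $\mathbb R^k$, $k\ge3$, and almost every content at which some convex set is smallest among all Borel sets, we show that the region loses coverage of order at least $n^{-4/(k+3)}$. For log-concave densities this holds at every content. Hence, from dimension five on, the region is both asymptotically correct and asymptotically minimal only for a null set of contents. The exponent is sharp: for independent exponential coordinates the region has both properties in dimensions three and four. Minimality is essential to the obstruction. In every dimension, arbitrarily near a bounded continuous density with a convex level set, there is an open set of densities for which, at nearby contents, the optimal convex sets are polytopes and the region is correct whenever the optimum is unique.

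*Key words and phrases.* Tolerance region, minimum volume set, lower bound, non-Donsker class, cap packing, polytope.

*AMS subject classification.* 62G15, 62G20, 60D05, 52A20.

## 1 Introduction

A tolerance region should cover a stated proportion of a population, and it should be small. The intervals of Wilks (1941) meet the first demand: their coverage has a known beta distribution. Chatterjee and Patra (1980) formalized the second by calling regions asymptotically minimal if their volume tends to the least volume of a Borel set with the required content.

Di Bucchianico, Einmahl and Mushkudiani (2000), henceforth DEM, pursued both aims by taking the smallest set, in a given class, that contains a given number of observations. Under mild conditions, including uniqueness of the population optimum, they proved that the coverage behaves asymptotically like that of Wilks' intervals. Their classes are the ellipsoids, the axis-parallel hyperrectangles and the planar convex sets. Their Remark 2 leaves open whether the result holds for convex sets in dimension $k\ge3$, where the Donsker property fails (Dudley (1982)).

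We show that dimension five is critical. For $k\ge5$ and any density, the smallest convex region can be both correct and minimal only for a Lebesgue null set of contents. For log-concave densities it is then never correct. For $k=3,4$ there are densities, such as the exponential, for which it is correct and minimal at every content. If exact minimality is given up, the conclusion of DEM holds in every dimension on an open set of densities, subject to their uniqueness condition. Our lower bounds concern the procedure of DEM. Other procedures, such as conformal prediction (Lei, Robins and Wasserman (2013)), control coverage in any dimension.

To our knowledge, the existing theory decides none of these questions. Polonik (1997) gives upper bounds on the rates of minimum volume sets. The limit theorems of Berthet and Einmahl (2022) need Donsker-type conditions. The largest deviation of the empirical measure over convex sets can be of order $n^{-2/(k+1)}$ for $k\ge4$ (see Kur, Dagan and Rakhlin (2019) and Han (2021)). This does not determine the deviation at the one set that the procedure selects.

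Several of our tools have precedents. Lower bounds from disjoint caps go back to Schmidt (1975) and Dudley (1982), who work on a ball. We need caps between two *arbitrary* nested convex bodies, and our greedy construction is related to the cap coverings of Bárány and Larman (1988). The upper bounds use dyadic decompositions near a polytope, in the spirit of Gao and Wellner (2017) and Feng et al. (2021). Kur et al. (2024) found a different transition at dimension five, in convex regression. Misspecification is known to speed up univariate shape-constrained estimators (Jankowski (2014), Guntuboyina and Sen (2015)), and convexity constraints are known to produce polygonal optima (Lamboley and Novruzi (2009)).

Section 2 fixes notation. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2 Preliminaries

Throughout, $k\ge3$. Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^k$, with distribution $P$, density $f$ and empirical measure $P_n$. Write $V$ for volume and $\mathcal C$ for the class of closed convex sets. A *body* is a compact convex set with interior points. An *optimum* for $(P,t)$ is a set of least volume in $\{A\in\mathcal C:P(A)\ge t\}$. The letters $c,C$ denote positive constants that may change from line to line.

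Fix $t\in(0,1)$ and $z\in\mathbb R$, and put
$$\sigma^2=t(1-t),\qquad m=\lceil nt+z\sigma\sqrt n\rceil .$$
The tolerance region $A_n$ is an optimum for $(P_n,m/n)$, with ties broken measurably. Almost surely no hyperplane contains more than $k$ observations. For large $n$, therefore, $A_n$ contains exactly $m$ observations, since otherwise a vertex could be deleted.

We call the regions *correct at* $t$ if the conclusions of Theorem 4 of DEM hold. That is, for every $z$,
$$\sqrt n\,(P(A_n)-t)\xrightarrow{d}N(z\sigma,\sigma^2),\qquad \mathbb P\{P(A_n)\ge t\}\to\Phi(z),\tag{1}$$
where $\Phi$ is the standard normal distribution function, and for $z=0$,
$$\mathbb EP(A_n)=t+o(n^{-1/2}).\tag{2}$$
We call them *minimal at* $t$ if $V(A_n)$ tends in probability to the least volume of a Borel set of probability $t$. Let $\mathcal T$ be the set of $t$ for which a body attains this least volume. If $f$ is unimodal, meaning that all sets $\{f\ge a\}$ are convex, then $\mathcal T=(0,1)$.

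For a fixed body $K$ with $P(K)=t$, define
$$Z_n(A)=(P_n-P)(A)-(P_n-P)(K),\qquad R_n=Z_n(A_n).$$
Then
$$P(A_n)=m/n-(P_n-P)(K)-R_n .\tag{3}$$
Thus $\mathbb E|R_n|=o(n^{-1/2})$ implies correctness.

The *gauge* of a body $K$ with $0$ in its interior is the convex function $x\mapsto\inf\{s>0:x\in sK\}$. The *cone measure* $\nu$ on $\partial K$ is defined by
$$\int\psi\,dV=\int_{\partial K}\int_0^\infty\psi(sx)s^{k-1}\,ds\,d\nu(x).$$
On a facet it is a multiple of surface measure. For standard convex geometry we refer to Schneider (2014). We also use the following facts.

**F1)** $\sup_{\mathcal C}|P_n-P|\to0$ a.s. (Ranga Rao (1962)). By the bounded differences inequality, the probability that this supremum exceeds a fixed positive number is exponentially small.

**F2)** For every body $B$ and $j\ge0$, the convex subsets of $B$ are covered by at most $\exp(C2^{j(k-1)/2})$ brackets $[L,U]$ with $V(U\setminus L)\le2^{-j}V(B)$. See Bronshtein (1976) and Dudley (1999), Section 8.4. By John's theorem, $C$ depends only on $k$.

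**F3)** For a Vapnik–Chervonenkis (VC) class, with probability at least $1-n^{-2}$,
$$|(P_n-P)(B)|\le C\big(\sqrt{P(B)\log n/n}+\log n/n\big)$$
for all its members $B$ (see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1).

## 3 Main results

Fix $\beta>0$. Our basic assumption is that there are $\lambda,C_0>0$ such that, for every small $\delta>0$, there are bodies $K^-\subset K^+$ with

*C1)* $\delta\le t-P(K^-)\le2\delta$ and $\delta\le P(K^+)-t\le2\delta$,

*C2)* $f\ge\lambda$ a.e. on $K^-$ and $f\le\lambda$ a.e. outside $K^+$,

*C3)* $|f-\lambda|\le C_0\delta^\beta$ a.e. on $K^+\setminus K^-$.

Nothing is assumed about the shapes of these bodies. Put
$$\theta=\frac{k-1}{k+1},\qquad \delta_n=n^{-2/(2+\beta(k+1))},\qquad r_n=\delta_n^{1+\beta}=\frac{(n\delta_n)^\theta}{n}.\tag{4}$$
For $\beta=1$ we have $r_n=n^{-4/(k+3)}$. The first theorem compares the coverage with that of Wilks' regions.

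**Theorem 1** *Assume C1)–C3) with $\beta>2/(k+1)$. There are $c>0$ and statistics $W_n$ with the* Beta$(m,n-m+1)$ *distribution such that*
$$\mathbb P\{P(A_n)\le W_n-cr_n\}\to1,\tag{5}$$
*and, for large $n$,*
$$\mathbb EP(A_n)\le\frac m{n+1}-cr_n .\tag{6}$$
*The upper limit of the confidence level $\mathbb P\{P(A_n)\ge t\}$ is less than $\Phi(z)$ if $\beta(k-3)=2$, and it is zero if $\beta(k-3)>2$. In both cases (1) and (2) fail.*

The next theorem is our main lower bound. It needs no smoothness, boundedness or uniqueness condition.

**Theorem 2** *Let $f$ be any density on $\mathbb R^k$. For almost every $t\in\mathcal T$, (5) and (6) hold with $r_n=n^{-4/(k+3)}$. If $f$ is log-concave, they hold for every $t\in(0,1)$. At these $t$ the regions are not correct when $k\ge5$, and their confidence level tends to zero when $k\ge6$.*

*In particular, for $k\ge5$ the set of $t$ at which the regions are both correct and minimal has Lebesgue measure zero.*

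Polytopal level sets show that these bounds are sharp. We use one further condition, with the same $\lambda$ and $\beta$.

*C4)* $f$ is bounded, and there is a polytope $K$ with $P(K)=t$ such that $f\ge\lambda$ on $K$, $f\le\lambda$ outside $K$, and, for some $c_0>0$ and all $x$,
$$|f(x)-\lambda|\ge c_0\min\{1,\operatorname{dist}(x,\partial K)\}^\beta .$$

**Theorem 3** *Assume C1)–C4). The regions are minimal at $t$, and they are correct at $t$ if and only if*
$$\beta(k-3)<2 .$$
*If $\beta>2/(k+1)$, then $\mathbb E|R_n|=O(r_n)$ for $k\ge4$, and $\mathbb E|R_n|=O(n^\varepsilon r_n)$ for $k=3$ and every $\varepsilon>0$.*

The last theorem shows that Theorem 2 is false outside $\mathcal T$, even for small perturbations of the normal density.

**Theorem 4** *Let $f_0$ be a bounded continuous density on $\mathbb R^k$. Suppose that $K_0=\{f_0\ge\lambda\}$ is convex, where $0<\lambda<\sup f_0$, and put $t_0=\int_{K_0}f_0$. For every $\varepsilon>0$ there are a continuous density $f_1$ with $\|f_1-f_0\|_\infty<\varepsilon$, a number $\eta>0$ and an integer $J$ such that the following holds for every density $f$ with $\|f-f_1\|_\infty<\eta$ and every $t$ with $|t-t_0|<\eta$.*

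*(a) Every optimum for $(P,t)$ is a polytope with at most $J$ facets.*

*(b) With probability $1-O(n^{-2})$, $A_n$ lies in a polytope $Q_n$ with at most $J$ facets and*
$$V(Q_n\setminus A_n)\le C(\log n)^{k^2+k+1}/n .$$

*(c) If the optimum is unique, the regions are correct at $t$.*

*For $f=f_1$ the optimum is unique at all these $t$. For each such $t$ it is unique for a dense set of these $f$.*

**Remark 1** The proof of (5) uses only that $m/n-t=o(\delta_n)$. So, in the setting of Theorem 2 with $k\ge6$, the confidence level still tends to zero if $o(n^{(k-1)/(k+3)})$ further observations are included.

**Remark 2** The exponents come from a simple balance. Curving a boundary inside a layer of volume $\delta$ allows the data to be overfitted by $(n\delta)^\theta/n$. At a level set with $\beta=1$ this costs only $\delta^2$ in probability, and the two terms agree at $n^{-4/(k+3)}$. In Theorem 4 the density varies along the facets. Curving them then has a cost of order $\delta$, so they stay almost flat.

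**Remark 3** We do not determine the constants in the coverage loss. We also do not know whether open sets with the properties in Theorem 4 are dense among all continuous densities.

## 4 Examples

*Exponential coordinates.* Let $f(x)=\exp(-\sum x_i)$ on $[0,\infty)^k$. The level sets are simplices, and C1)–C4) hold with $\beta=1$ at every $t$, with level sets as $K^\pm$. Theorems 1 and 3 give Table 1. The same table applies to the densities proportional to $e^{-\|x\|_1}$ and $e^{-\|x\|_\infty}$.

| dimension | order of $t-\mathbb EP(A_n)$ for $z=0$ | asymptotic confidence level |
|---|---|---|
| $3$ | $n^{-2/3+o(1)}$ | nominal |
| $4$ | $n^{-4/7}$ | nominal |
| $5$ | $n^{-1/2}$ | below nominal |
| $k\ge6$ | $n^{-4/(k+3)}$ | zero |

Table 1: Smallest convex tolerance regions for exponential coordinates.

*Curved level sets.* The normal, half-normal and spherical Cauchy densities, used in the simulations of DEM, satisfy C1)–C3) with $\beta=1$ at every $t$. Their convex tolerance regions are therefore not correct for $k\ge5$. Theorem 3 does not apply to them, and we do not claim that (6) is sharp for them.

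*An exceptional content.* Let $g$ be the gauge of a polytope $K$, and let $f$ be proportional to
$$\exp\{-\operatorname{sign}(g-1)\,|g-1|^\beta\}.$$
This density is continuous and unimodal, and C1)–C4) hold at $t=P(K)$. If $\beta(k-3)<2$, the regions are correct and minimal at this $t$. So the exceptional null set in Theorem 2 cannot be removed in any dimension.

## 5 Proofs

We start with a consistency lemma. Neighbourhoods of bodies refer to the Hausdorff metric.

**Lemma 5.1** *Let $K$ be the unique optimum for $(P,t)$. Suppose there are convex sets of probability greater than $t$ with volume arbitrarily close to $V(K)$. Let $\mathcal N$ be a neighbourhood of $K$. If $P'$ is a probability measure and $\sup_{\mathcal C}|P'-P|$ and $|t'-t|$ are small enough, every optimum for $(P',t')$ lies in $\mathcal N$. In particular, $\mathbb P\{A_n\notin\mathcal N\}$ is exponentially small.*

**Proof** Let $B_j$ be optima for pairs converging to $(P,t)$ in this sense. Then $\liminf P(B_j)\ge t$ and $\limsup V(B_j)\le V(K)$. The intersection of $B_j$ with a fixed large ball has probability, and hence volume, bounded below. It therefore contains a ball of fixed radius. Since their volumes are bounded, the $B_j$ are uniformly bounded. By Blaschke's theorem every subsequence has a limit point. That limit is an optimum for $(P,t)$, so it is $K$. The last assertion follows from F1). □

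The lower bound rests on the next lemma. A *cap* of a body is its intersection with an open half-space. Given $K^-$ and a body $L\supset K^-$, put
$$\Pi(L)=\sup\sum_i\min\{nV(\Delta_i),1\}.$$
The supremum is over finite families of pairwise disjoint caps $\Delta_i$ of $L$ that miss $K^-$.

**Lemma 5.2** *Let $K^-\subset K^+$ be bodies with $v=V(K^+\setminus K^-)\ge1/n$.*

*(i) Some body $L$ with $K^-\subset L\subset K^+$ has $\Pi(L)\ge c(nv)^\theta$, where $c$ depends only on $k$.*

*(ii) For bodies $L,M\supset K^-$ and $0\le s<1$, we have $\Pi((1-s)L+sM)\ge(1-s)^k\Pi(L)$.*

**Proof** (i) We describe an operation on a pair of bodies $M^-\subsetneq M^+$. Let $a>0$ be the supremum of the volumes of caps of $M^+$ that miss $M^-$. Choose such a cap $M^+\cap H$ of volume at least $a/2$. Write $B(r)$ for the closed ball of radius $r$ about $0$. By John's theorem there are affine coordinates in which
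$$B(1)\subset\operatorname{cl}(M^+\cap H)\subset B(k),\qquad H=\{x_1>-b\},\quad b\ge1 .$$
Let $\Gamma$ be the closed cone generated by the unit vectors $u$ with $|u-e_1|\le1/k$. For such $u$ we have $u\cdot x\le-b+1\le0$ on $M^+\cap\partial H$. The convex set $M^+\cap\{u\cdot x>0\}$ thus meets $H$ but not $\partial H$, so it lies in $H$. Put $E=B(1/2)$ and
$$M_1^-=\operatorname{conv}(M^-\cup E),\qquad M_1^+=M^+\cap\bigcap_u\{u\cdot x\le1/2\}.$$
Then $M^-\subset M_1^-\subset M_1^+\subset M^+$, the set $E$ misses $M^-$, and $M^+\setminus M_1^+\subset B(k)$. Every body $L$ between $M_1^-$ and $M_1^+$ satisfies
$$L\cap\Gamma=E\cap\Gamma.\tag{7}$$

Let $y\in M_1^-\setminus M^-$, and take an open half-space $H'$ that contains $y$ and misses $M^-$. It must meet $E$. So the cap $M^+\cap H'$ contains both $y$ and a ball of radius $1/4$ inside $B(1)$. Its volume is at most $a\le2V(B(k))$, which forces $|y|\le C$. Hence the operation reduces the volume of the gap $M^+\setminus M^-$ by at most $CV(E)$. Also $V(E)\ge ca$.

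Start from $(K^-,K^+)$ and repeat the operation until the gap has volume at most $v/2$. This takes finitely many steps. Otherwise the ellipsoids $E_i$ produced, being disjoint, would have volumes tending to zero, and so would the corresponding $a_i$. But the two limiting bodies would differ in volume by at least $v/2$. A half-space missing the inner one would cut a positive volume from the outer one, and this volume would be a lower bound for every $a_i$.

We obtain disjoint ellipsoids $E_i$, missing $K^-$, with $\sum V(E_i)\ge cv$. Let $L$ be the final outer body. It satisfies (7) for each $E_i$ and its cone $\Gamma_i$.

For every integer $N\ge1$, the ellipsoid $E_i$ has at least $cN^{k-1}$ disjoint caps in the interior of $\Gamma_i$, each of volume at least $cN^{-(k+1)}V(E_i)$. Each such cap $E_i\cap H''$ equals $L\cap H''$. Indeed, by (7) the latter convex set meets $\Gamma_i$ but not $\partial\Gamma_i$, so it lies in $\Gamma_i$. Taking $N=\lceil(nV(E_i))^{1/(k+1)}\rceil$ gives
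$$\Pi(L)\ge c\sum_i\min\{nV(E_i),(nV(E_i))^\theta\}\ge c(nv)^\theta,$$
because $x\mapsto\min\{x,x^\theta\}$ is subadditive.

(ii) To a cap $\Delta=\{x\in L:u\cdot x>b\}$ associate the cap
$$\Delta'=\{x\in(1-s)L+sM:\ u\cdot x>(1-s)b+s\max_{y\in M}u\cdot y\}.$$
It contains a translate of $(1-s)\Delta$. If $x\in L$, $y\in M$ and $(1-s)x+sy\in\Delta'$, then $x\in\Delta$. So disjoint caps give disjoint caps. Taking $x=y\in K^-$ shows that $\Delta'$ misses $K^-$ if $\Delta$ does. □

**Proof of Theorem 1** Take $K^\pm$ for $\delta=\varepsilon\delta_n$, where $\varepsilon$ will be fixed later. The constants below do not depend on $\varepsilon$. For large $n$ we have $\lambda/2\le f\le2\lambda$ a.e. on $K^+\setminus K^-$, so its volume satisfies $\delta/\lambda\le v\le8\delta/\lambda$.

Suppose that $K^-\subset B\subset K^+$ and $V(A)\le V(B)$. By C2) and C3),
$$P(A)-P(B)\le\int_A(f-\lambda)-\int_B(f-\lambda)\le\int_{K^+\setminus K^-}|f-\lambda|\le C\delta^{1+\beta}.\tag{8}$$

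Take $L$ from Lemma 5.2(i), and let $s_0^k=31/32$. The bodies
$$L_s^\pm=(1-s)L+sK^\pm,\qquad0\le s\le s_0,$$
form a continuous chain between $K^-$ and $K^+$. By Lemma 5.2(ii), each has $\Pi\ge c(n\delta)^\theta$. All mixed volumes of $L$ and $K^\pm$ lie between $V(K^-)$ and $V(K^+)$, so
$$|V(L_{s_0}^\pm)-V(K^\pm)|\le(1-s_0^k)v .$$
Thus $|P(L_{s_0}^\pm)-P(K^\pm)|\le\delta/2$, and the probabilities along the chain cover $[t-\delta/2,t+\delta/2]$.

Index the chain by probability, and extend it to an increasing family of Borel sets $G_p$, $0\le p\le1$, with $P(G_p)=p$. The entry times $\inf\{p:X_i\in G_p\}$ are independent and uniform. Let $W_n$ be the $m$-th smallest. Since $\beta>2/(k+1)$, $n\delta^2$ grows like a power of $n$. By Hoeffding's inequality, the event $\Omega_n=\{|W_n-t|<\delta/2\}$ has probability $1-O(n^{-2})$.

Condition on $W_n=p$ with $|p-t|<\delta/2$. The body $G_p$ contains $m$ observations. The $m-1$ of them that entered first are, apart from their order, i.i.d. with law $P(\cdot\mid G_p)$. By shrinking caps if necessary, choose disjoint caps $\Delta_i$ of $G_p$, missing $K^-$, with
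$$V(\Delta_i)\le1/n,\qquad\Sigma:=\sum_i nV(\Delta_i)\ge c(n\delta)^\theta .$$
Let $Y$ be the sum of $nV(\Delta_i)$ over the caps containing none of these $m-1$ observations. Each cap is empty with probability at least $c$. These events are pairwise negatively correlated, since $1-a-b\le(1-a)(1-b)$. So $Y$ has mean at least $c\Sigma$ and variance at most $\Sigma$. Hence $Y\ge c\Sigma/2$ with probability tending to one, uniformly in $p$.

Remove the empty caps from $G_p$, sparing the one, if any, that contains the $m$-th observation. What remains is a closed convex set $B$ between $K^-$ and $K^+$ with $m$ observations. Thus $V(A_n)\le V(B)$, and (8) gives
$$P(A_n)\le W_n-\frac{\lambda}{2n}(Y-1)+C\delta^{1+\beta}.$$
By (4), with probability tending to one the right side is at most
$$W_n-(c\varepsilon^\theta-C\varepsilon^{1+\beta})r_n .$$
Fixing $\varepsilon$ small proves (5).

On all of $\Omega_n$, (8) with $B=G_{W_n}$ gives $P(A_n)\le W_n+Cr_n$. Together with (5) and $\mathbb EW_n=m/(n+1)$, this proves (6), after decreasing $c$. Finally, $\sqrt n(W_n-t)\xrightarrow{d}N(z\sigma,\sigma^2)$. The remaining assertions follow because $\sqrt n\,r_n=1$ if $\beta(k-3)=2$ and $\sqrt n\,r_n\to\infty$ if $\beta(k-3)>2$. □

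**Proof of Theorem 2** We verify C1)–C3) with $\beta=1$. The function
$$\lambda(s)=\sup\{a:P\{f\ge a\}\ge s\},\qquad0<s<1,$$
is positive, finite and nonincreasing. By the Neyman–Pearson lemma, a Borel set of probability $s$ has least volume exactly when $f\ge\lambda(s)$ a.e. on it and $f\le\lambda(s)$ a.e. outside it. For $s\in\mathcal T$ let $K_s$ be a body of this kind.

Almost every $t\in\mathcal T$ is a point of differentiability of $\lambda(\cdot)$ and a point of outer density one of $\mathcal T$. For such $t$ and small $\delta$, choose
$$s\in\mathcal T\cap[t-2\delta,t-\delta],\qquad s'\in\mathcal T\cap[t+\delta,t+2\delta].$$
Put $\lambda=\lambda(t)$ and $K^+=K_{s'}$. There are two cases.

- If $\lambda(s)>\lambda(s')$, then $K_s\subset K_{s'}$, and we take $K^-=K_s$.
- If $\lambda(s)=\lambda(s')$, we take for $K^-$ any body of probability $s$ between $K_s\cap K_{s'}$ and $K_{s'}$. One exists by continuous interpolation.

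In both cases C1) and C2) hold, and $\lambda(s')\le f\le\lambda(s)$ a.e. on $K^+\setminus K^-$. Since $\lambda(s)-\lambda(s')=O(\delta)$, C3) holds too.

If $f$ is log-concave, then $\mathcal T=(0,1)$, and it suffices to show that $\lambda(\cdot)$ is Lipschitz near each $t$. Take $f$ upper semicontinuous, with maximum $e^{-y_0}$. For $y\ge y_0$ let $v(y)$ and $p(y)$ be the volume and probability of $\{f\ge e^{-y}\}$. By the Brunn–Minkowski inequality, $v^{1/k}$ is concave. It is also nondecreasing and continuous.

If $p(y_1)<1$, then $v$ still increases beyond $y_1$, so the slopes of $v^{1/k}$ on $[y_0,y_1]$ are bounded away from zero. As $dp=e^{-y}dv$, the same holds for the slopes of $p$ on $\{y\le y_1:p(y)\ge t/2\}$. Now $\lambda(p(y))=e^{-y}$ there, and $\lambda(\cdot)$ is constant up to $p(y_0)$. This gives the Lipschitz property.

Finally, suppose the regions are minimal at $t$. By F1), $P(A_n)\to t$. The compactness argument of Lemma 5.1 then gives a body of probability $t$ with the least Borel volume. So $t\in\mathcal T$, and the last assertion follows. □

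The upper bounds need two more lemmas. Put $q=k+1$. Let $\vartheta=\theta$ if $k\ge4$, and let $\vartheta$ be any number in $(1/2,3/4)$ if $k=3$. In both cases $1<q\vartheta<q-1$.

**Lemma 5.3** *Let $f$ be bounded. For every body $B$, with $\mu=nV(B)$,*
$$\Big\|\sup_{A\in\mathcal C}n|(P_n-P)(A\cap B)|\Big\|_{L^q}\le C(\mu^\vartheta+\mu^{1/q}),$$
*where $C$ does not depend on $B$ or $n$.*

**Proof** If $\mu\le1$, the supremum is at most $nP_n(B)+C\mu$, and $\mathbb E(nP_n(B))^q\le C\mu$.

If $\mu>1$, let $l$ be the least integer with $2^l\ge\mu^{2/(k+1)}$. Approximate $A\cap B$ successively by its upper brackets from F2) at levels $0,\dots,l$, and likewise by its lower brackets. At level $j$ there are at most $\exp(C2^{j(k-1)/2})$ differences of successive indicators. Each is bounded by one and has second moment at most $C2^{-j}V(B)$. The maximal form of Bernstein's inequality (van der Vaart and Wellner (1996), Lemma 2.2.10) bounds the norm by
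$$C2^{-l}\mu+C\sum_{j=0}^l\big(\mu^{1/2}2^{j(k-3)/4}+2^{j(k-1)/2}\big)\le C\mu^\vartheta .\qquad\square$$

Next we define the *cells* of a simplex $T$. Split $T$ into $k+1$ pieces according to the largest barycentric coordinate, breaking ties by index. In each piece call that coordinate $y_0$ and the others $y_1,\dots,y_k$. The cells are the intersections of the piece with the boxes
$$\{2^{-i_j}<y_j\le2^{1-i_j},\ j=1,\dots,k\},\qquad i_1,\dots,i_k\ge1.$$
Such a box has volume $k!\,V(T)2^{-|i|}$, where $|i|=\sum_j i_j$.

**Lemma 5.4** *Let $A$ be convex. If a cell with index $i$ meets $T\setminus A$, then*
$$V(T\setminus A)\ge cV(T)2^{-|i|},\qquad\int_{T\setminus A}\operatorname{dist}(x,\partial T)^\beta dx\ge c'\,2^{-|i|-\beta\max_ji_j}.$$
*Here $c$ depends only on $k$, and $c'$ only on $T$ and $\beta$.*

**Proof** Take $x\notin A$ in the cell, and consider the box
$$|y_j-y_j(x)|\le y_j(x)/(2k),\qquad j=1,\dots,k.$$
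On it $y_0\ge1/(2k+2)$ and $y_j\ge2^{-i_j-1}$. So it lies in $T$, at distance at least a constant times $2^{-\max_j i_j}$ from $\partial T$. Its volume is at least $cV(T)2^{-|i|}$. Two points symmetric about $x$ cannot both lie in $A$, so at least half of the box lies outside $A$. □

**Proof of Theorem 3** Put the origin in the interior of $K$, and define
$$D(A)=P(K)-P(A)+\lambda(V(A)-V(K))=\int_{A\triangle K}|f-\lambda|.$$
By C4), $K$ is the unique optimum and has the least Borel volume. By C2) and C4), $K^-\subset K\subset K^+$. Lemma 5.1 gives minimality. It also shows that $A_n$ lies in
$$\mathcal N=\{A\in\mathcal C:\tfrac12K\subset A\subset2K\}$$
outside an event of exponentially small probability.

*Step 1: a covering.* We claim that for each $\delta>0$ there is a nonrandom countable family of nonoverlapping bodies $B$ with two properties. First, it covers $A\triangle K$, up to a fixed null set, for all $A\in\mathcal N$ with $D(A)\le\delta^{1+\beta}$. Second,
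$$\sum_BV(B)^a\le C_a\delta^a\qquad\text{for every }a>0.\tag{9}$$

To cover $K\setminus A$, triangulate $K$. In a simplex $T\subset K$, the distance to $\partial K$ is at least the distance to $\partial T$. By C4) and Lemma 5.4, we only need the closures of the cells with
$$|i|+\beta\max_ji_j\ge(1+\beta)\Lambda,\qquad\Lambda=\log_2(1/\delta)-C .$$
Suppose $i_1$ is the largest index and $i'$ is the sum of the others. The condition becomes $|i|\ge\Lambda+\beta i'/(1+\beta)$. Summing $2^{-a|i|}$ first over $i_1$ and then over the other indices gives (9) for these cells.

To cover $A\setminus K$, note that $V(A\triangle K)\le C\delta$. This follows from C4) by treating separately the points within distance $\delta$ of $\partial K$. If $h$ is the gauge of $A$ and $\phi=h-1$, we get $\int_{\partial K}|\phi|\,d\nu\le C\delta$. On each facet $\phi$ is convex, so
$$\phi(x)\ge2\phi((x+y)/2)-\phi(y).$$
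Averaging over $y$ in the facet gives $\phi(x)\ge-C\delta$. Hence $A\subset(1+\min\{1,C\delta\})K$. The part of this dilate outside $K$ consists of one convex frustum per facet, each of volume $O(\delta)$. This proves the claim.

*Step 2: fluctuations.* Put
$$S(\delta)=\sup\{|Z_n(A)|:A\in\mathcal N,\ D(A)\le\delta^{1+\beta}\}.$$
By Step 1, $S(\delta)\le2\sum_B\sup_{A\in\mathcal C}|(P_n-P)(A\cap B)|$ a.s. Lemma 5.3 and (9) give
$$\|S(\delta)\|_{L^q}\le C(n\delta)^\vartheta/n,\qquad\delta\ge1/n .$$
Define $\bar\delta$ and $\bar r$ by $\bar r=\bar\delta^{1+\beta}=(n\bar\delta)^\vartheta/n$, and let $M_n=\sup_{\mathcal N}(|Z_n|-D/2)$. Then
$$M_n\le S(\bar\delta)+\sum_{j\ge1}\Big(S(2^j\bar\delta)-\tfrac122^{(j-1)(1+\beta)}\bar r\Big)^+ .$$
Using $(x-a)^+\le x^q/a^{q-1}$, we obtain
$$\mathbb EM_n\le C\bar r\sum_{j\ge0}2^{j(q\vartheta-(q-1)(1+\beta))}\le C\bar r .\tag{10}$$

*Step 3: a competitor.* Take $K^\pm$ for $\delta^*=n^{-1/2}\log n$. With probability $1-O(n^{-2})$ we have $P_n(K^-)<m/n<P_n(K^+)$. Observations enter the chain $(1-s)K^-+sK^+$ one at a time a.s., so some member $G$ then contains exactly $m$ of them.

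By C1) and C3), $D(G)\le C(\delta^*)^{1+\beta}$. The expected supremum of $|Z_n|$ over the chain is at most $C\sqrt{\delta^*/n}$. This follows from a variance bound for $Z_n(K^-)$ and Doob's inequality for the uniform empirical process on $[0,4\delta^*]$.

For every $A$,
$$Z_n(A)-D(A)=P_n(A)-P_n(K)-\lambda(V(A)-V(K)).$$
Since $P_n(A_n)=P_n(G)$ and $V(A_n)\le V(G)$, it follows that
$$D(A_n)\le R_n+D(G)-Z_n(G).$$
If $A_n\in\mathcal N$, we also have $|R_n|\le M_n+D(A_n)/2$. Hence $|R_n|\le2M_n+D(G)+|Z_n(G)|$, and by (10),
$$\mathbb E|R_n|\le C\big(\bar r+(\delta^*)^{1+\beta}+\sqrt{\delta^*/n}\big).$$

For $k\ge4$ we have $\bar r=r_n$. For $k=3$ we have $\bar r\le n^\varepsilon r_n$ when $\vartheta$ is close enough to $1/2$. The other two terms are always $o(n^{-1/2})$. If $\beta>2/(k+1)$ they are also $O(r_n)$, because $\delta^*=o(\delta_n)$ and $\theta\ge1/2$. This proves the bounds on $\mathbb E|R_n|$.

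If $\beta(k-3)<2$, then $r_n=n^{-\gamma}$ with $\gamma>1/2$, and (3) gives correctness. Otherwise $\beta>2/(k+1)$, and Theorem 1 shows that the regions are not correct. □

For Theorem 4 we need a deviation bound that is uniform over polytopes.

**Lemma 5.5** *Let $f$ be bounded, and fix $J$, $\varepsilon>0$ and a ball. With probability $1-O(n^{-2})$,*
$$|(P_n-P)(Q\setminus A)|\le\varepsilon V(Q\setminus A)+C(\log n)^{k^2+k+1}/n$$
*for all $A\in\mathcal C$ and all polytopes $Q$ in the ball with at most $J$ facets.*

**Proof** Such a polytope has a triangulation with a bounded number of simplices, and their overlaps contain a bounded number of observations. So we may take $Q$ to be a simplex $T$. Put $v=V(T\setminus A)+1/n$ and $l=\lceil\log_2n\rceil$.

In each coordinate, merge the dyadic intervals below $2^{-l}$ into $[0,2^{-l}]$. This partitions $T$ into at most $N_0=(k+1)(l+1)^k$ cells. If a cell meets $T\setminus A$, its box has volume at most $Cv$. This follows from Lemma 5.4 if none of its sides was merged, and from $2^{-l}\le1/n$ otherwise.

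Cut each of these boxes into $N^k$ congruent half-open boxes. By convexity, at most $CN^{k-1}$ of them meet both $A$ and its complement. Fix $\gamma\in(0,1)$ and take $N=\lceil CN_0/\gamma\rceil$. We obtain sets
$$E^-\subset T\setminus A\subset E^+,\qquad V(E^+\setminus E^-)\le\gamma v.$$
Each is a disjoint union of at most $N_0N^k$ intersections of at most $4k+1$ half-spaces.

These intersections form a VC class. By F3), with probability at least $1-n^{-2}$, each of them, say $B$, satisfies
$$|(P_n-P)(B)|\le\gamma V(B)+C\log n/(\gamma n).$$
Summing gives
$$|(P_n-P)(T\setminus A)|\le C\gamma v+CN_0N^k\log n/(\gamma n).$$
Now choose $\gamma$ small. □

**Proof of Theorem 4** *Step 1: a polytopal level set.* Put the origin in the interior of the body $K_0$. For small $\tau>0$ choose a polytope $K_1$ with $K_1\subset K_0\subset(1+\tau)K_1$. Let $g$ be its gauge and $\nu$ its cone measure. Let $\chi$ be a continuous function of $g$ with values in $[0,1]$, equal to $1$ for $|g-1|\le\tau$ and to $0$ for $|g-1|\ge2\tau$. The function
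$$(1-\chi)f_0+\chi\lambda(2-g)$$
is at least $\lambda$ on $K_1$ and less than $\lambda$ outside. It tends to $f_0$ uniformly as $\tau\to0$.

Add small multiples of two fixed continuous bumps, compactly supported in $\{f_0>\lambda\}$ and in $\{0<f_0<\lambda\}$, to make the integrals over $K_1$ and its complement equal to $t_0$ and $1-t_0$. For small $\tau$, now fixed, this gives a density $f_2$ within $\varepsilon/2$ of $f_0$ such that
$$\{f_2\ge\lambda\}=K_1,\qquad f_2=\lambda(2-g)\ \text{ on }\ \{|g-1|\le\tau\}.$$
Its unique optimum at $t_0$ is $K_1$.

*Step 2: a perturbation along the facets.* Let $F_1,\dots,F_J$ be the facets of $K_1$, with centroids $x_j$. Let $O_j$ be a closed $(k-1)$-ball about $x_j$ in the relative interior of $F_j$.

Suppose $\phi\ge0$ is convex on $O_j$ and $\phi(x_j)=0$. By Jensen's inequality, $\phi\le C\int_{O_j}\phi\,d\nu$ on the concentric ball of half the radius. Shrinking that ball by a factor shrinks this bound by the same factor. We can therefore choose a continuous $b_j\ge0$, supported in $O_j$ and radially symmetric about $x_j$, such that
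$$\int b_j\,d\nu=\nu(F_j),\qquad\int b_j\phi\,d\nu\le\frac12\int_{O_j}\phi\,d\nu\quad\text{for all such }\phi.\tag{11}$$
Put $w=1-\sum_j b_j$ on $\partial K_1$. On each facet, $w$ is orthogonal to all affine functions.

Let $A$ be a body with $0$ in its interior and gauge $h$. Choose linear functions $\ell_j\le h$ with $\ell_j(x_j)=h(x_j)$. By (11),
$$\int wh\,d\nu=\sum_j\int_{F_j}w\,(h-\ell_j)\,d\nu\ge0.\tag{12}$$
Define
$$f_1(x)=f_2(x)+\kappa\chi(x)\,w(x/g(x)).$$
For small $\kappa>0$ this is a continuous density within $\varepsilon$ of $f_0$, positive on $\{|g-1|\le\tau\}$. Call its distribution $P_1$. Note that $P_1(K_1)=t_0$.

*Step 3: the optima for $P_1$.* Apply Lemma 5.1 to $f_2$. If $\kappa$ and $|t-t_0|$ are small, every optimum $A$ for $(P_1,t)$ lies between $(1-\tau)K_1$ and $(1+\tau)K_1$. Choose $\rho$ with $V(\rho K_1)=V(A)$. As the volumes are equal, we may subtract the constant $\lambda(2-\rho)$ from the density to get
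$$P_1(\rho K_1)-P_1(A)=\int\!\!\int_{1/h(x)}^\rho\{\lambda(\rho-s)+\kappa w(x)\}s^{k-1}\,ds\,d\nu(x).$$
Expand the second term in $h-1/\rho$. The right side is at least
$$(c-C\kappa)\int(h-1/\rho)^2d\nu+\kappa\rho^{k+1}\int w\,(h-1/\rho)\,d\nu ,$$
with $c,C$ independent of $\kappa$. The last integral is nonnegative by (12).

Fix $\kappa$ so small that also $C\kappa<c$. If $A\ne\rho K_1$, a slightly smaller dilate of $K_1$ would improve on $A$. Hence the optimum is the unique dilate of $K_1$ with probability $t$.

*Step 4: the cost of curving the facets.* In this step $o(1)$ refers to $A\to K_1$ and $\|f-f_1\|_\infty\to0$. Put
$$Q=\{\max_j\ell_j\le1\}\supset A,\qquad\phi=h-\max_j\ell_j\ge0,\qquad v=V(Q\setminus A).$$
Since $g$ is differentiable at $x_j$, the function $\ell_j$ tends to the linear function that equals $1$ on $F_j$. So $Q\to K_1$, and eventually $\max_i\ell_i=\ell_j$ on $O_j$. Then (11) applies to $\phi$ and gives $\int w\phi\,d\nu\ge\frac12\int\phi\,d\nu$. In polar coordinates, $v=(1+o(1))\int\phi\,d\nu$ and
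$$P(Q\setminus A)=\int(\lambda+\kappa w+o(1))\,\phi\,d\nu\ge(\lambda+\kappa/2+o(1))\,v .$$

Let $Q'$ be the dilate of $Q$ with volume $V(A)$. The layer $Q\setminus Q'$ has volume $v$, and its thickness in the polar variable $s$ is constant up to a factor $1+o(1)$. Since $\int w\,d\nu=0$, we get $P(Q\setminus Q')=(\lambda+o(1))v$. Thus there are a neighbourhood $\mathcal N$ of $K_1$ and $\eta>0$ such that
$$P(Q')-P(A)\ge\kappa v/3\qquad\text{if }A\in\mathcal N\text{ and }\|f-f_1\|_\infty<\eta.\tag{13}$$
We may assume that all members of $\mathcal N$ have their boundary in $S=\{|g-1|\le\tau/2\}$, and that $f$ is bounded away from zero on $\{|g-1|\le\tau\}$.

*Step 5: conclusion.* Uniform convergence of densities implies convergence in total variation. By Lemma 5.1 for $(P_1,t_0)$ and F1), we may decrease $\eta$ so that, for all $f$ and $t$ in the theorem, every optimum lies in $\mathcal N$ and $\mathbb P\{A_n\notin\mathcal N\}$ is exponentially small. For an optimum $A$, (13) forces $v=0$, so $A=Q$. This proves (a).

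Now take $A=A_n$ and $Q_n=Q$. Every smaller dilate of $Q'$ contains fewer than $m$ observations, and $\partial Q'$ contains at most $kJ$. Hence
$$P_n(Q\setminus A_n)\le P_n(Q\setminus Q')+kJ/n .$$
Apply Lemma 5.5 to both sides, with $\kappa/12$ in place of $\varepsilon$, and use (13). This gives
$$\kappa v/3\le\kappa v/6+C(\log n)^{k^2+k+1}/n,$$
which proves (b).

Suppose the optimum $K$ is unique. Its larger dilates have probability greater than $t$, so Lemma 5.1 applies. Fix $\gamma>0$. By that lemma, (b) and Lemma 5.5, with probability $1-O(n^{-2})$,
$$|R_n|\le\sup\{|Z_n(Q)|:P(Q\triangle K)\le\gamma\}+C(\log n)^{k^2+k+1}/n,$$
where $Q$ ranges over polytopes with at most $J$ facets. These form a VC class, whose empirical process is asymptotically equicontinuous in mean (van der Vaart and Wellner (1996), Sections 2.3 and 2.6). Letting $n\to\infty$ and then $\gamma\to0$ gives $\sqrt n\,\mathbb E|R_n|\to0$. This proves (c).

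Uniqueness for $f_1$ was shown in Step 3. For the density assertion, let $K$ be any optimum for $(P,t)$. Choose a continuous $\psi$ supported in $\{|g-1|\le\tau\}$, positive on $S\cap\operatorname{int}K$ and negative on $S\setminus K$, with integral zero over $K$ and over its complement. Adding a small positive multiple of $\psi$ to $f$ preserves the probability of $K$ and lowers that of every other member of $\mathcal N$. So $K$ becomes the unique optimum. □
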